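# Stable Majority Jackpots: Condorcet Domains Support Every Feasible Seat–Vote Curve in Complete Party List Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Scriven and Kohli describe a guarantee for a $k$-seat committee by a point $(p,r)$: a $p$-fraction of the voters is owed an $r$-fraction of the seats. Each guarantee has a weak form, *coalitions*, and a strong form, *stability*. An electoral system makes many such promises at once, and we ask when one committee can keep all of them. Call a set of points a *feasible seat–vote curve* if it never promises more than $k$ seats in total to disjoint groups.

For coalitions under unrestricted preferences, we show that feasibility is necessary and sufficient. Our main result concerns stability in complete party list elections. If the rankings of the parties come from a Condorcet domain, then every feasible curve has a committee that is stable at all of its points. No other domain has this property for every subset of its parties. The guarantee is exact, and it extends to promises that depend on who belongs to a group.

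When voters rank individual candidates, we prove the same existence result on single-peaked, single-crossing and group-separable domains, and on all connected Condorcet domains. On arbitrary Condorcet domains over candidates, we prove it for one point $(p,r)$ at a time.

## 1 Introduction

An electoral law relates votes to seats. A proportional law promises each group roughly its share, and a winner-takes-all law promises everything to a majority. A majority jackpot gives a majority more than its share and still promises something to minorities.

Scriven and Kohli [16] express these promises as points $(p,r)$ of the unit square. The *coalitions* version of a promise protects groups that agree on their top candidates. The *stability* version also protects groups that disagree at the top but unite behind an unelected candidate. They determine which single points can always be met in the first sense, and they ask what happens to the second on restricted domains.

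A jackpot system, however, is a whole curve of points, and its promises to majorities and minorities compete for the same seats. This suggests a different question.

> Which seat–vote curves can one committee honor, and on which preference domains can every such curve be honored in the strong sense of stability?

One condition is plainly necessary: disjoint groups must not be promised more than $k$ seats in total. Theorem 1 shows that coalitions need nothing else. Stability is more demanding, since under unrestricted preferences it allows no promise above the proportional share (Proposition 1).

For complete party lists, the setting in which [16] studies the stability of jackpot rules, we locate the source of this gap. It is Condorcet's cycle on three parties. If the voters' rankings contain no such cycle, then every feasible system of promises has a stable committee (Theorems 2 and 3). Thus a domain that supports the single majoritarian point $(2/3,1)$, whichever parties run, supports every feasible curve. This includes the full Droop curve and jackpots of every size.

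Section 2 fixes notation. Sections 3 and 4 treat coalitions and stability, the latter also for elections over individual candidates. Section 5 applies the results to majority jackpots, and Section 6 lists what remains open. All proofs are in the appendices.

### 1.1 Related Works

The closest result is Theorem 1 of [16]: $(p,r)$-coalitions can always be met if and only if $\lceil rk\rceil\lfloor 1/p\rfloor\le k$. Dummett's proportionality for solid coalitions [6] concerns a linear curve, and Janson [13] computes the thresholds achieved by particular rules. Our feasibility condition is the one that defines dual feasible functions in bin packing [8]. The procedure behind Theorem 1 scans prefixes by increasing length, as the expanding approvals rule does [2].

A second line of work studies stability on restricted domains. With one seat, our feasible entitlements are proper simple games, and the existence statement follows from classical arguments [7, 17]. With many seats, Greenberg and Weber [10] treat a fixed quota on a line. Aziz et al. [1] construct locally stable committees for single-peaked and single-crossing elections, which is the case $r=1/k$. Pierczyński and Skowron [14] prove that the core, a different strengthening of local stability, is nonempty on a class containing both domains. These results use a fixed quota and a one-dimensional structure. Theorem 2 allows arbitrary feasible entitlements and arbitrary Condorcet domains. For unrestricted preferences, approximate guarantees appear in [4, 18]. Our reformulation of stability resembles the axiom PJR+ for approval ballots [3].

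Our proof uses the median structure of Condorcet domains [15], and Lemma 1 collects standard facts about it. It also uses Gallai's theorem on colorings without rainbow triangles [9, 11]. One of its two cases is related to the domains formed by two rankings and their reversals, studied by Danilov and Koshevoy [5].

## 2 Preliminaries

An election has a set $V$ of $n$ voters with strict rankings $\succ_v$ of a set $C$ of at least $k$ candidates. A *committee* is a set of $k$ candidates. A *prefix* of a ranking is a nonempty set ranked entirely above its complement.

In a *complete party list election*, $C$ is divided into ordered lists of $k$ candidates, one for each party. Every voter ranks the parties and follows the given order within each list.

For a nonempty group $W$ and a candidate $c$, let
$$U_W(c)=\{c\}\cup\{a: a\succ_v c\text{ for some }v\in W\}.$$
We use the same notation for rankings of parties.

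**Definition 1** ([16]). Let $(p,r)\in(0,1]^2$ and let $S$ be a committee.

- $S$ satisfies *$(p,r)$-coalitions* if it contains every set of size $\lceil rk\rceil$ that is a prefix for at least $pn$ voters.
- $S$ is *$(p,r)$-stable* if no group of at least $pn$ voters unanimously ranks some $c\notin S$ above a common set of more than $(1-r)k$ members of $S$.

By taking complements in $S$, stability says that $|S\cap U_W(c)|\ge\lceil rk\rceil$ whenever $c\notin S$ and $|W|\ge pn$.

**Definition 2.** A *seat–vote curve* is any set $\mathcal F\subseteq(0,1]^2$ of points with rational first coordinates. It is *feasible* for $k$ if every finite list of its points $(p_i,r_i)$, with repetitions allowed, satisfies
$$\sum_i p_i\le1\quad\Longrightarrow\quad\sum_i\lceil r_ik\rceil\le k.$$

Our existence results hold for promises that need not depend only on group size.

**Definition 3.** An *entitlement* assigns an integer $g(W)\ge0$ to each nonempty $W\subseteq V$. It is *feasible* if $\sum_i g(W_i)\le k$ for all pairwise disjoint groups $W_i$. A committee $S$ is *$g$-stable* if $|S\cap U_W(c)|\ge g(W)$ for all $W$ and all $c\notin S$.

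For a curve $\mathcal F$, let $g_{\mathcal F}(W)$ be the largest $\lceil rk\rceil$ with $(p,r)\in\mathcal F$ and $|W|\ge pn$, or $0$ if there is none. If $\mathcal F$ is feasible, so is $g_{\mathcal F}$. A committee is $g_{\mathcal F}$-stable exactly when it is stable at every point of $\mathcal F$.

**Definition 4.** A nonempty set of rankings is a *Condorcet domain* if there are no three alternatives on which it contains all of the orders $abc$, $bca$ and $cab$.

## 3 Coalitions

For coalitions, feasibility is the only constraint.

**Theorem 1.** *A curve $\mathcal F$ is feasible if and only if every election has a committee satisfying $(p,r)$-coalitions for all $(p,r)\in\mathcal F$.*

*Moreover, for every election and every feasible entitlement $g$, some committee $S$ has $|S\cap T|\ge\min\{|T|,g(W)\}$ whenever $T$ is a prefix for all voters in $W$.*

## 4 Stability

Stability implies coalitions [16], so feasibility remains necessary. The usual cyclic profile shows that it is far from sufficient.

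**Proposition 1.** *If $p$ is rational and $\lceil rk\rceil>pk$, then some complete party list election has no $(p,r)$-stable committee.*

### 4.1 Realizability for Complete Party Lists

Our main result is a statement about allocating seats to parties. We write $y(B)=\sum_{a\in B}y(a)$.

**Theorem 2.** *Suppose that the voters' rankings of a finite set $A$ come from a Condorcet domain, and let $g$ be a feasible entitlement. Then there is $y:A\to\mathbb Z_{\ge0}$ with $y(A)=k$ and*
$$y(U_W(c))\ge g(W)\qquad\text{for all nonempty }W\subseteq V\text{ and all }c\in A.$$

Let $D$ be a set of rankings of parties. A complete party list election is *over $D$* if some nonempty subset of the parties runs, and each voter ranks that subset as some member of $D$ does.

**Theorem 3.** *The following are equivalent for a nonempty set $D$ of party rankings.*

1. *$D$ is a Condorcet domain.*
2. *For every $k$, every complete party list election over $D$ has a $g$-stable committee for every feasible entitlement $g$.*
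3. *For every $k$ and every feasible curve, every such election has a committee that is stable at all points of the curve.*
4. *For some $k$, every such election has a $(2/3,1)$-stable committee.*

### 4.2 Unpacking the Proof

On a line, one can select $k$ suitably spaced voters and elect their favorites [1]. In general, no $k$ voters need meet all the entitled groups, and one seat may have to serve several disjoint groups.

**Example 1.** Let $k=2$ and consider the following party rankings.

| Voter | Preferences |
|---|---|
| 1 | $x\succ a\succ b\succ c$ |
| 2 | $a\succ b\succ c\succ x$ |
| 3 | $b\succ a\succ c\succ x$ |
| 4 | $c\succ b\succ a\succ x$ |
| 5 | $x\succ c\succ b\succ a$ |

They form a Condorcet domain. Entitle each of $\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{5,1\}$ to one seat, and all other groups to none. This is feasible, although no two voters meet all five groups. The sets $\{x\}$, $\{a,b\}$ and $\{b,c\}$ each need a seat, so the seats must go to $x$ and $b$. The seat of $x$ alone then answers both the objection of $\{1,2\}$ in favor of $a$ and the objection of $\{4,5\}$ in favor of $c$.

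The proof therefore works with a decomposition. After enlarging the domain, we divide it into two or four cells. In every cell but one, all first choices lie in a set that is ranked on top along the cell's border (Lemma 5). We give each cell a number of seats and solve the exceptional cell first. Its problem includes extra demands, representing unions of groups, which ensure that the other cells remain solvable.

### 4.3 Realizability for Individual Candidates

An individual candidate can hold only one seat, so Theorem 2 does not directly give a committee. We can overcome this on the standard domains.

A *square* is a set of four orders $xab,xba,abx,bax$ on three alternatives. A domain is *square-free* if none of its restrictions to three alternatives contains a square. It is *connected* if any two of its rankings are joined within it by swaps of adjacent alternatives. It is *group-separable* [12] if every set of at least two alternatives can be split into two nonempty parts such that each ranking puts one part entirely above the other.

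**Theorem 4.** *Suppose that the voters' rankings of the candidates come from a square-free Condorcet domain or from a group-separable domain. Then every feasible entitlement $g$ has a $g$-stable committee. Single-peaked domains, single-crossing domains and connected Condorcet domains are square-free.*

**Corollary 1.** *A connected domain over $m$ candidates is a Condorcet domain if and only if, for every $k\le m$ and every feasible curve, every election with rankings from it has a committee that is stable at all points of the curve.*

For a single point, no assumption beyond the Condorcet property is needed.

**Corollary 2.** *If $\lceil rk\rceil\lfloor1/p\rfloor\le k$, then every election whose candidate rankings come from a Condorcet domain has a $(p,r)$-stable committee. Otherwise, some election that is both single-peaked and single-crossing has none.*

This answers the existence question for single-peaked preferences raised in [16]. The region for stability there equals the region for coalitions under unrestricted preferences.

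## 5 Applications to Majority Jackpot Systems

Fix an integer bonus $b$ with $0\le b\le k$. For a group with vote share $s=|W|/n$, define
$$g_b(W)=\lceil(k-b+1)s\rceil-1+\begin{cases}b&\text{if }s>1/2,\\0&\text{otherwise.}\end{cases}$$

**Corollary 3.** *For every $b$, a $g_b$-stable committee exists in every complete party list election over a Condorcet domain, and in every election covered by Theorem 4.*

At $b=0$, one committee is $(p,\ell/k)$-stable for every $\ell\in\{1,\dots,k\}$ and every $p>\ell/(k+1)$. At $b=k$, no strict majority prefers an outsider to any member.

Intermediate values give jackpots. For example, take $k=101$ and $b=9$. A party ranked first by a strict majority then receives at least 55 seats, the Armenian figure discussed in [16]. In the same committee, every group with 30% of the voters is protected against every outsider: at least 27 members are each preferred to that outsider by someone in the group.

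## 6 Discussion

For complete party lists, there are only two obstacles to keeping a system of promises in a stable way. The promises may add up to too many seats, or the rankings may contain a Condorcet cycle.

Two questions remain. First, we have not proved Theorem 4 for every Condorcet domain over individual candidates. The proof of Theorem 2 adds allocations from several cells, and these may use the same alternative more than once. Second, that proof may create exponentially many auxiliary demands, so it gives no polynomial-time algorithm.

## References

1. H. Aziz, E. Elkind, P. Faliszewski, M. Lackner and P. Skowron. The Condorcet principle for multiwinner elections: From shortlisting to proportionality. IJCAI, 2017. arXiv:1701.08023.
2. H. Aziz and B. Lee. The expanding approvals rule: Improving proportional representation and monotonicity. *Social Choice and Welfare* 54, 2020.
3. M. Brill and J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. EC, 2023. arXiv:2302.01989.
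4. M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta and K. Wang. Six candidates suffice to win a voter majority. STOC, 2025. arXiv:2411.03390.
5. V. Danilov and G. Koshevoy. Maximal Condorcet domains. *Order* 30, 2013.
6. M. Dummett. *Voting Procedures*. Oxford University Press, 1984.
7. M. Dummett and R. Farquharson. Stability in voting. *Econometrica* 29, 1961.
8. S. Fekete and J. Schepers. New classes of fast lower bounds for bin packing problems. *Mathematical Programming* 91, 2001.
9. T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 1967.
10. J. Greenberg and S. Weber. Multiparty equilibria under proportional representation. *American Political Science Review* 79, 1985.
11. A. Gyárfás and G. Simonyi. Edge colorings of complete graphs without tricolored triangles. *Journal of Graph Theory* 46, 2004.
12. K. Inada. A note on the simple majority decision rule. *Econometrica* 32, 1964.
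13. S. Janson. Thresholds quantifying proportionality criteria for election methods. arXiv:1810.06377, 2018.
14. G. Pierczyński and P. Skowron. Core-stable committees under restricted domains. arXiv:2108.01987, 2021.
15. C. Puppe and A. Slinko. Condorcet domains, median graphs and the single-crossing property. *Economic Theory* 67, 2019.
16. K. Scriven and N. Kohli. Coalitions, stability, and majority jackpots: Frameworks for unifying majoritarian and proportional allocation in multiwinner elections. arXiv:2611.02325, 2026.
17. A. Sen. A possibility theorem on majority decisions. *Econometrica* 34, 1966.
18. H. Song, T. Nguyen and Y.-S. Lin. A few good choices. arXiv:2506.22133, 2025.

## Appendix A: Proofs for Section 3

### Proof of Theorem 1

We begin with the last assertion. Start with $S=\emptyset$. Process all pairs $(T,W)$ in which $T$ is a prefix for every voter in $W$, in nondecreasing order of $|T|$. While $|S\cap T|<\min\{|T|,g(W)\}$, add a member of $T\setminus S$ and label it $(T,W)$. The final set meets every requirement.

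To bound its size, take the last member added, with label $(T,W)$. If an earlier label $(T',W')$ has $W'\cap W\ne\emptyset$, then $T'\subseteq T$, since both are prefixes for one voter. So the members whose groups meet $W$ all lie in $T$. By the rule for adding the last of them, there are at most $g(W)$.

Remove these members and repeat the argument with the last remaining one. The selected groups are pairwise disjoint, so $|S|\le k$. Fill the remaining seats arbitrarily.

Taking $g=g_{\mathcal F}$ proves that feasibility of $\mathcal F$ is sufficient. Conversely, suppose that $\sum p_i\le1$ and $\sum\lceil r_ik\rceil>k$. Choose $n$ so that each $p_in$ is an integer. Form disjoint groups of these sizes, each with a common ranking, whose top-$k$ sets are pairwise disjoint. Their requirements force more than $k$ candidates into the committee. ∎

## Appendix B: Proofs for Section 4

### Proof of Proposition 1

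Write $p=t/n$ with $n\ge2$. Index voters and parties by $\mathbb Z_n$, and let voter $i$ rank the parties as $i,i+1,\dots,i-1$. For any committee, some $t$ consecutive parties $i,\dots,i+t-1$ hold at most $pk<\lceil rk\rceil$ seats. Party $i+t-1$ then has an unelected candidate $c$. For the voters $W=\{i,\dots,i+t-1\}$, the set $U_W(c)$ lies within these $t$ lists. Hence the committee is not $(p,r)$-stable. ∎

### Proof of Theorem 2

We first develop the decomposition in five lemmas.

Call a domain $D$ on $A$ *saturated* if it contains every ranking that agrees with some member of $D$ on each set of at most three alternatives. The member may depend on the set. Adding all such rankings saturates a domain without changing its restrictions to triples. In particular, it preserves the Condorcet property and square-freeness.

In Lemmas 1–6, $D$ is a saturated Condorcet domain. We use the following terms.

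- A pair of alternatives is *contested* in $X\subseteq D$ if two members of $X$ order it differently.
- Let $H_{ab}=\{u\in D:a\succ_u b\}$. The *cut* of a pair $ab$ contested in $D$ is the partition $\{H_{ab},H_{ba}\}$, whose parts are its *sides*. Different pairs may have the same cut. An *$h$-pair* is a pair with cut $h$.
- A cut *splits* $X$ if both sides meet $X$. Two cuts *cross* if each side of one meets each side of the other.
- A *convex* set is $D$ or a nonempty intersection of sets $H_{ab}$. It is again a saturated Condorcet domain.
- The convex set $[u,w]$ consists of the members of $D$ that respect every comparison on which $u$ and $w$ agree.
- A *step* is a pair of rankings separated by exactly one cut.

**Lemma 1.** *Let $K$ be convex.*

*(a) For each $u\in D$, there is a unique $\pi_K(u)\in K$ that agrees with $u$ on all pairs contested in $K$. It lies in $[u,w]$ for every $w\in K$.*

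*(b) Three pairwise intersecting convex sets have a common member.*

*(c) Any two members of $K$ are joined by steps within $K$.*

*Proof.* The six orders of a triple form a hexagon under adjacent swaps. Three orders that do not form a Condorcet cycle lie on an arc of at most three edges, and the middle one is their majority relation. By saturation, the majority relation of any three members of $D$ is therefore a member of $D$. We call it their *median*.

(a) Choose $z\in K$ with the fewest disagreements with $u$. Suppose that $z$ and $u$ disagree on a pair contested in $K$. Some $w\in K$ agrees with $u$ on that pair, and the median of $u,z,w$ is a member of $K$ closer to $u$. This is a contradiction. The remaining assertions hold because all members of $K$ agree on the other pairs.

(b) Project a common member of two of the sets onto the third, and apply (a).

(c) Suppose that two distinct cuts separate $u,w\in K$, and let $H,H'$ be their sides containing $w$. Exchanging names if necessary, choose $z\in H\setminus H'$. The median of $u,w,z$ lies in $[u,w]$ and in $H\setminus H'$. It is thus separated from each of $u,w$ by fewer cuts than they are from each other. Induct on this number. ∎

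Let $\partial h$ be the set of rankings that belong to a step with cut $h$. An *$h$-block* is a connected component, with at least two elements, of the graph of $h$-pairs on $A$.

**Lemma 2.**

*(a) If the cuts of $xa$ and $ab$ cross, then $D$ restricts to a square on $\{x,a,b\}$, and $xb$ has one of these two cuts.*

*(b) Let $h'$ cross $h$, let $P$ be an $h$-block, and let $z\notin P$. If $za$ is an $h'$-pair for some $a\in P$, then it is one for all $a\in P$.*

*(c) Suppose that $h$ splits a convex set $K$, and let $u\in K$. Then some member of $K\cap\partial h$ lies on the same side as $u$ of $h$ and of every cut crossing $h$.*

*(d) A cut other than $h$ that splits $\partial h$ crosses $h$.*

*(e) Every $h$-block is an interval in every ranking of $\partial h$.*

*Proof.* (a) The orders $xab$ and $bax$ occur, as do an order with $a$ first and an order with $a$ last. The Condorcet property forbids $abx$ together with $bxa$, and $axb$ together with $xba$. So the restriction is $\{xab,xba,abx,bax\}$ or $\{xab,axb,bxa,bax\}$. In the first case $xb$ has the cut of $xa$, and in the second it has the cut of $ab$.

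(b) If $za$ is an $h'$-pair and $ab$ is an $h$-pair, then $zb$ has cut $h$ or $h'$ by (a). It cannot have cut $h$, since $z\notin P$. Continue along paths in $P$.

(c) Let $H$ be the side of $h$ containing $u$. Put $u'=\pi_{D\setminus H}(u)$ and $u''=\pi_H(u')$. By Lemma 1(a), both lie in $K$ and agree with $u$ on all cuts crossing $h$. A cut separating $u'$ from $u''$ does not split $H$. It therefore separates $u'$ from $u$, so it does not split $D\setminus H$ either. That cut is $h$, and thus $u''\in\partial h$.

(d) Take two members of $\partial h$ that the cut separates. Together with their partners across $h$, they occupy all four intersections of sides.

(e) Suppose that $a\succ_u z\succ_u b$, where $ab$ is an $h$-pair and $u\in\partial h$. The step across $h$ reverses $ab$, so it reverses $az$ or $zb$. Hence $z$ is in the same block. Connectivity of the block gives the claim. ∎

Let $P$ be an $h$-block. Call $(h,P)$ *exposed* if $P$ is a prefix of some member of $\partial h$, and *leading* if it is a prefix of all of them. Let $G(h,P)$ be the graph on $P$ formed by the pairs whose cuts cross $h$.

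A *junction* is one of the following:

- a leading pair $(h,P)$ for which $G(h,P)$ is disconnected;
- two leading pairs $(h,P)$ and $(h',P)$ with the same block and with crossing cuts.

Its cuts divide $D$ into two or four convex *cells* $X_j$. Four cells are numbered cyclically modulo 4, so that consecutive cells differ in one cut. We write $\pi_j=\pi_{X_j}$.

For a nonempty set $K$ of rankings, define $U_K(c)$ as for a group of voters. Call $(K,c)$ *normal* if no alternative is above $c$ in all rankings of $K$, and
$$K=\{u\in D:c\succ_u a\text{ for all }a\notin U_K(c)\}.$$
Such a set $K$ is convex.

**Lemma 3.** *Every junction has pairwise disjoint nonempty sets $L_j\subseteq A$, one for each cell, with the following properties.*

*(J1) A convex set that meets $X_j$ and another cell contains a member of $X_j$ with prefix $L_j$. In particular, $L_j$ is a prefix of $\pi_j(u)$ whenever $u\notin X_j$.*

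*(J2) Every member of $X_j$ ranks $L_j$ above each other $L_{j'}$. If $(K,c)$ is normal and $c\in L_j$, then $K$ meets $X_j$.*

*(J3) Suppose that there are four cells, and that $(K,c)$ and $(K',c')$ are normal with $K\cap K'=\emptyset$. If $K$ meets exactly $X_j,X_{j+1}$ and $K'$ meets exactly $X_j,X_{j-1}$, then $L_{j+2}\subseteq U_K(c)$ or $L_{j+2}\subseteq U_{K'}(c')$.*

*(J4) If $D$ is square-free, then there are two cells and each $L_j$ is a singleton.*

*Proof.* The second sentence of (J1) follows from the first, since the only member of $[u,\pi_j(u)]$ in $X_j$ is $\pi_j(u)$.

**Two cells.** Put $G=G(h,P)$. By Lemma 2(d), the rankings in $\partial h\cap X_j$ agree on all pairs joining different components of $G$. By Lemma 2(c), they order each edge of $G$ in both ways. So none of them places an element of another component between the ends of an edge.

The components are therefore intervals, and they appear in the same order in all these rankings. Let $L_j$ be the first component. It is a prefix of each of these rankings because $P$ is. Lemma 2(c) gives (J1).

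If $L_0=L_1$, no $h$-pair could leave this proper subset of $P$, contrary to the connectivity of $P$. Hence $L_0$ and $L_1$ are disjoint. A step across $h$ reverses every pair between them, so all these pairs have cut $h$. This gives both parts of (J2).

**Four cells.** Color each pair in $P$ by $h$, by $h'$, or by "other". Lemma 2(a) says that no triangle has three colors. We use Gallai's theorem [9, 11]: if an edge-colored complete graph on at least two vertices has no such triangle, then its vertices can be partitioned into at least two parts with at most two colors in total between the parts.

The colors $h$ and $h'$ each connect $P$, so they are those two colors. The graph of "other" pairs is therefore disconnected. Call its components *modules*.

Let $ab$ be an "other" pair, and let $z$ lie in a different module. Then $za$ and $zb$ have the same color. Moreover $H_{za}=H_{zb}$, since $H_{za}=H_{bz}$ would give $ab$ that color too. Thus any two modules are compared as wholes, and the comparison is determined by the side of $h$ or by the side of $h'$. Each cell has a fixed order of the modules. Let $L_j$ be the first module in the order of $X_j$.

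Some $h$-pair leaves $L_j$. So some module is above $L_j$ throughout the side of $h$ opposite to $X_j$. The same holds for $h'$, and hence the four sets $L_j$ are distinct. By Lemma 1(b), a convex set that misses $X_j$ lies within one of these two opposite sides. This proves (J2).

A convex set that meets two cells is split by $h$ or $h'$. By Lemma 2(c), it contains a ranking with prefix $P$ in every cell that it meets. This proves (J1).

For (J3), choose $u\in K\cap X_j$ and $u'\in K'\cap X_j$ with prefix $P$. If $c\notin P$, then $P\subseteq U_K(c)$ and we are done. The same applies to $c'$. So let $B$ and $B'$ be the modules containing $c$ and $c'$.

Suppose that $B\ne B'$. Form a ranking $w$ from $u$ by reordering the interval $B'$ as in $u'$. On a set of at most three alternatives, $w$ agrees with $u$ if at most one of them is in $B'$, and with $u'$ otherwise. So $w\in D$ by saturation. The alternatives above $c$ in $w$ are those above it in $u$, and the alternatives above $c'$ are those above it in $u'$. Normality gives $w\in K\cap K'$, a contradiction.

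Hence $B=B'$, and $B\ne L_{j+2}$ by (J2). The comparison between $B$ and $L_{j+2}$ is determined by one of the two cuts. The cells $X_{j-1}$ and $X_{j+1}$ differ in both cuts, so one of them has $L_{j+2}$ above $B$. This proves (J3).

**Square-free domains.** Every edge of $G(h,P)$ shares an end with an $h$-pair, which gives a square by Lemma 2(a). So $G(h,P)$ has no edges if $D$ is square-free. This proves (J4). ∎

**Lemma 4.** *Every exposed pair $(h_1,P_1)$ starts a sequence of exposed pairs $(h_1,P_1),\dots,(h_t,P_t)$ in which consecutive cuts cross, $P_1\subseteq\dots\subseteq P_t$, and the last one or two pairs form a junction.*

*Proof.* Consider all sequences of exposed pairs that start at $(h_1,P_1)$, have crossing consecutive cuts, and have increasing blocks in the sense above. Take one whose last pair $(h,P)$ has $|P|$ as large as possible.

We claim that $(h,P)$ is leading. Otherwise, choose $u,w\in\partial h$ such that $P$ is a prefix of $u$ but not of $w$. Walk from $u$ to $w$ by steps in $[u,w]$, and consider the first step at which $P$ stops being a prefix. Its cut $h'$ reverses a pair leaving $P$, so $h'\ne h$. It separates $u$ from $w$, so it crosses $h$ by Lemma 2(d).

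By Lemma 2(b), some $h'$-block $P'$ strictly contains $P$. This block contains the first choice of the ranking before the step. By Lemma 2(e), $(h',P')$ is exposed, contrary to maximality. This proves the claim.

If $G=G(h,P)$ is disconnected, we are done. Suppose that it is connected. Since $(h,P)$ is leading, Lemma 2(c) shows that no pair whose cut crosses $h$ leaves $P$. So every edge of $G$ lies in a block, for its own cut, that is contained in $P$. We show that one of these blocks equals $P$.

Suppose that they are all proper subsets. Call $B\subseteq P$ *homogeneous* if each element of $P\setminus B$ forms $h$-pairs with all of $B$ or with none of it. The blocks just described are homogeneous by Lemma 2(b). Singletons are homogeneous, and so is the union of two intersecting homogeneous sets.

Take a maximal proper homogeneous set $B$. Some edge of $G$ leaves it. Let $B'$ be the block of that edge, so that $B\cup B'=P$ by maximality. Some $h$-pair also leaves $B$, so some $x\in B'\setminus B$ forms $h$-pairs with all of $B$. By homogeneity of $B'$, every pair between $B\setminus B'$ and $B'$ is then an $h$-pair. No edge of $G$ leaves $B'$, a contradiction.

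Thus $P$ is an $h'$-block for some $h'$ crossing $h$. The rankings with prefix $P$ form a convex set containing $\partial h$. By Lemma 2(c), this set is split by $h'$ and therefore meets $\partial h'$. So $(h',P)$ is exposed, and we append it to the sequence. The first claim applies to the extended sequence and shows that $(h',P)$ is leading. The last two pairs form a junction. ∎

**Lemma 5** (Decomposition). *If the members of $D$ do not all have the same first choice, then some junction has the following property. For every $j\ne0$, all first choices of rankings in $X_j$ lie in $L_j$.*

*Proof.* A step that changes the first choice from $a$ to $z$ gives an exposed pair whose block contains $a$ and $z$, by Lemma 2(e). Such a step exists by Lemma 1(c), so a junction exists by Lemma 4.

Fix $\rho\in D$, and always number the cells so that $\rho\in X_0$. Choose a junction with $|X_0|$ as large as possible.

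Suppose that $j\ne0$ and that some member of $X_j$ has its first choice outside $L_j$. By (J1) and Lemma 1(c), some step within $X_j$ changes the first choice from $a\in L_j$ to $z\notin L_j$. Apply Lemma 4 to the resulting exposed pair $(h_1,P_1)$.

We claim that every cut $h_i$ in the sequence splits $X_j$ and has a side contained in $X_j$. The cut $h_1$ splits $X_j$ by construction. Suppose that $h_i$ does. Since $P_i$ contains $a$ and $z$, there is an $h_i$-pair $a'z'$ with $a'\in L_j$ and $z'\notin L_j$. The side $H_{z'a'}$ meets $X_j$ and contains no ranking with prefix $L_j$. By (J1), it is contained in $X_j$. The next cut crosses $h_i$, so it splits this side and hence $X_j$. The claim follows by induction.

Now consider the junction at the end of the sequence. Since $\rho\notin X_j$, its cell containing $\rho$ includes $D\setminus X_j\supseteq X_0$. This cell also includes $\pi_j(\rho)$, which agrees with $\rho$ on all cuts splitting $X_j$. It is therefore larger than $X_0$, a contradiction. ∎

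We can now allocate the seats. A *claim* is a triple $(K_i,c_i,d_i)$ consisting of a nonempty set $K_i\subseteq D$, an alternative, and an integer demand. Write $U_i=U_{K_i}(c_i)$. A *packing* is a family $I$ of claims whose sets are pairwise disjoint, and $d(I)$ is its total demand.

**Lemma 6.** *Let $k\ge0$, and consider finitely many claims such that every packing has demand at most $k$. Then there is $y:A\to\mathbb Z_{\ge0}$, supported on first choices of members of $D$, with $y(A)=k$ and $y(U_i)\ge d_i$ for all $i$.*

*Proof.* We use induction on $|D|$. If all rankings have the same first choice, give it all $k$ seats.

Otherwise, first make every $(K_i,c_i)$ normal. While some alternative is above $c_i$ throughout $K_i$, replace $c_i$ by it. This can only shrink $U_i$. Then enlarge $K_i$ to all rankings that put $c_i$ above $A\setminus U_i$. This leaves $U_i$ unchanged and creates no new packing. Take a junction as in Lemma 5.

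**Dividing the seats among the cells.** Let $\nu(Y)$ be the largest demand of a packing whose sets lie in $Y$. The function $\nu$ is nonnegative and superadditive on disjoint sets. We choose integers $k_j\ge0$ with sum $k$ such that
$$k_j\ge\nu(X_j),\qquad k_j+k_{j+1}\ge\nu(X_j\cup X_{j+1})\qquad\text{for all }j.\tag{1}$$

For two cells this is immediate. For four cells, put
$$k'=k-\sum_j\nu(X_j),\qquad e_j=\nu(X_j\cup X_{j+1})-\nu(X_j)-\nu(X_{j+1}).$$
Then $e_j\ge0$, $e_0+e_2\le k'$ and $e_1+e_3\le k'$. Arrange the cells in a $2\times2$ table with rows $\{0,1\},\{2,3\}$ and columns $\{1,2\},\{3,0\}$. Fill it with nonnegative integers having row sums $e_0,k'-e_0$ and column sums $e_1,k'-e_1$. Adding $\nu(X_j)$ to entry $j$ gives (1).

For a set $J$ of cell indices, write $k(J)=\sum_{j\in J}k_j$. Define
$$N_i=\{j:K_i\cap X_j\ne\emptyset\},\qquad R_i=N_i\cup\{j:L_j\subseteq U_i\},$$
and let $N(I)$, $R(I)$ and $U(I)$ be the unions of $N_i$, $R_i$ and $U_i$ over $i\in I$. We claim that every packing satisfies
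$$d(I)\le k(R(I)).\tag{2}$$

By Lemma 1(b), each $N_i$ consists of one cell, two consecutive cells, or all cells. If $N(I)$ contains all cells, (2) is the hypothesis. If it contains at most two, (2) follows from (1).

The remaining case is $N(I)=\{j-1,j,j+1\}$ among four cells. If both $\{j-1,j\}$ and $\{j,j+1\}$ occur as sets $N_i$ in $I$, then (J3) puts all four cells in $R(I)$. Otherwise, $I$ divides into a packing within two consecutive cells and a packing within the third, and (1) applies. This proves (2).

Assign each claim a *home* cell. If $c_i\in L_j$, its home is $j$, which belongs to $N_i$ by (J2). If $c_i$ lies in no $L_j$, its home is the least index in $N_i$, counting from $0$. By (J1),
$$L_j\subseteq U_i\qquad\text{for every }j\in R_i\text{ other than the home of }i.\tag{3}$$

**Solving cell $0$.** Fix $x\in L_0$, and create two kinds of claims on $X_0$.

- For each claim $i$ with home $0$, create
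$$\bigl(\pi_0(K_i),\ c_i,\ d_i-k(R_i\setminus\{0\})\bigr).$$
- For each packing $I$ whose claims have a common home other than $0$, and for which $0\in R(I)$, create
$$\Bigl(\pi_0\bigl(\textstyle\bigcup_{i\in I}K_i\bigr),\ x,\ d(I)-k(R(I)\setminus\{0\})\Bigr).$$

Sets with disjoint projections are disjoint. So the original claims underlying a packing of new claims together form a packing $I^*$, with no repetitions. Each index in $R(I^*)\setminus\{0\}$ is subtracted at least once. By (2), the new packing has demand at most
$$d(I^*)-k(R(I^*)\setminus\{0\})\le k_0.$$

Induction on $X_0$ gives an allocation $y_0$ of $k_0$ seats. A claim with home $0$ has $\pi_0(K_i)\subseteq K_i$ by Lemma 1(a), so
$$y_0(U_i)\ge d_i-k(R_i\setminus\{0\}).\tag{4}$$

Next we show that every packing $I$ with common home $j\ne0$ satisfies
$$y_0(U(I))\ge d(I)-k(R(I)\setminus\{0\}).\tag{5}$$
If $0\notin R(I)$, the right side is nonpositive by (2). Otherwise $L_0\subseteq U(I)$ by (3). Consider any $i\in I$ and $u\in K_i$.

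- If $u\notin X_0$, then $L_0$ is a prefix of $\pi_0(u)$ by (J1).
- If $u\in X_0$, then $\pi_0(u)=u$ and $0\in N_i$. The rule for homes forces $c_i\in L_j$, so $x\succ_u c_i$ by (J2).

In both cases, $x$ and everything above it in $\pi_0(u)$ lie in $U(I)$. Thus the new claim created for $I$ implies (5).

**Solving the other cells.** For $j\ne0$ and each claim $i$ with home $j$, create the following claim on $X_j$:
$$\bigl(K_i\cap X_j,\ c_i,\ d_i-y_0(U_i)-k(R_i\setminus\{0,j\})\bigr).\tag{6}$$
By Lemma 1(b), a packing of these claims comes from a packing $I$ of original claims. By (5), its demand is at most
$$d(I)-y_0(U(I))-k(R(I)\setminus\{0,j\})\le k_j.$$
Induction on $X_j$ gives an allocation $y_j$ of $k_j$ seats. It is supported on first choices in $X_j$, and hence on $L_j$ by Lemma 5.

**Combining the allocations.** Put $y=\sum_j y_j$. By (3), we have $y_j(U_i)=k_j$ for every $j\in R_i$ other than $0$ and the home of $i$. Together with (4) or (6), this gives $y(U_i)\ge d_i$ for every claim. ∎

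*Proof of Theorem 2.* Saturate the set of the voters' rankings. For every nonempty $W\subseteq V$ and every $c\in A$, make a claim consisting of the rankings held by $W$, the alternative $c$, and the demand $g(W)$. Disjoint sets of rankings come from disjoint groups, so every packing has demand at most $k$. Apply Lemma 6. ∎

### Proof of Theorem 3

$(1)\Rightarrow(2)$. Restricting a Condorcet domain to the running parties gives a Condorcet domain. Apply Theorem 2, and elect the first $y(a)$ candidates of each party $a$. Consider a group $W$ and an unelected candidate of party $c$. Every elected candidate of a party in $U_W(c)$, including $c$ itself, is preferred to this outsider by someone in $W$. There are at least $g(W)$ such candidates.

$(2)\Rightarrow(3)$. Take $g=g_{\mathcal F}$.

$(3)\Rightarrow(4)$. The curve $\{(2/3,1)\}$ is feasible.

$(4)\Rightarrow(1)$. Suppose that $D$ contains the orders $abc$, $bca$ and $cab$. Let only these three parties run, with one voter for each order. In any committee some party has a seat, say $b$. Then $a$ has an unelected candidate, whom two voters prefer to that member. The committee is not $(2/3,1)$-stable. ∎

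### Proof of Theorem 4

In both cases we prove the following statement about claims. If every packing has demand at most $k$, then some set $S$ of at most $k$ alternatives satisfies, for each $i$, either $c_i\in S$ or $|S\cap U_i|\ge d_i$. Using the claims from the proof of Theorem 2 and filling the remaining seats then gives a $g$-stable committee.

We discard claims with nonpositive demand, and take $S=\emptyset$ if none remain. When we restrict or project rankings, we replace each $K_i$ by its image. This creates no new packing.

**Square-free Condorcet domains.** Saturate the domain, and use lexicographic induction on $(|A|,|D|)$. If all rankings have the same first choice, put $X=D$. Otherwise, take the junction of Lemma 5 and put $X=X_1$. By (J4), this junction has two cells, and all rankings in $X$ have the same first choice. In either case, call that choice $a$.

Suppose that some $K_i$ is contained in $X$. Elect $a$, and subtract one from the demand of every claim whose set meets $X$. For each such claim, $a\in U_i$. A packing that meets $X$ now has demand at most $k-1$. So does a packing that misses $X$, since it could previously be extended by a claim inside $X$. Delete the alternative $a$ and the claims with $c_i=a$, saturate again, and apply induction with $k-1$ seats.

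Otherwise, every $K_i$ meets $X_0$. Project all rankings onto $X_0$. By Lemma 1(a), no $U_i$ grows. Apply induction to $X_0$.

**Group-separable domains.** We use induction on $|A|$. If $|A|=1$ and a positive claim exists, elect the only alternative.

Otherwise, split $A$ into parts $A_0,A_1$ as in the definition, and let $Y_j$ be the set of rankings with $A_j$ first. With $\nu$ as in Lemma 6, choose integers $k_j\ge\nu(Y_j)$ with $k_0+k_1=k$.

If some $k_j\ge|A_j|$, elect all of $A_j$. Delete the claims with $c_i\in A_j$, and subtract $|A_j|$ from each remaining claim whose set meets $Y_j$. A packing that meets $Y_j$ now has demand at most $k-|A_j|$. Any other packing has demand at most $k_{1-j}\le k-|A_j|$. Apply induction to $A_{1-j}$.

Otherwise, treat each $A_j$ separately. Keep the claims with $c_i\in A_j$, and subtract $k_{1-j}$ from those whose sets meet $Y_{1-j}$. Every packing then has demand at most $k_j$. Apply induction, and extend the resulting set to exactly $k_j$ members of $A_j$. The union of the two sets meets all original claims, because every reduced claim with $c_i\in A_j$ has $A_{1-j}\subseteq U_i$.

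**The named domains.** In a square, each of the three alternatives is last in some order. This is impossible under single-peaked preferences. A square also has two pairs that are ordered in all four combinations, which is impossible under single-crossing preferences.

Finally, a square occupies two opposite edges of the hexagon of orders on a triple. A connected domain containing it must contain a fifth order on that triple, and any five orders include a Condorcet cycle. ∎

### Proof of Corollary 1

One direction is Theorem 4. For the other, take three voters whose rankings form a Condorcet cycle on some triple. Their majority tournament has a strong component $B$ with $|B|\ge3$. Let $B^+$ be the union of the components above it.

A $(2/3,1)$-stable committee contains every candidate who beats one of its members. So it is contained in $B^+$ or contains $B^+\cup B$. Neither is possible for $k=|B^+|+2$. ∎

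### Proof of Corollary 2

Put $t=\lceil rk\rceil$ and $z=\lfloor1/p\rfloor$. Entitle each group of at least $pn$ voters to one seat, and other groups to none. This is feasible for $z$ seats.

Suppose that $tz\le k$. In each of $t$ rounds, apply Theorem 2 with $z$ seats to the unelected candidates, and elect the support of $y$. Stop early if no candidate remains. At most $k$ candidates are elected, and we fill the remaining seats arbitrarily. If $c$ is still unelected and $|W|\ge pn$, then every round elected a new member of $U_W(c)$. The committee is therefore $(p,r)$-stable.

Suppose instead that $tz>k$. Place $z$ distant clusters of $k$ candidates on a line, with one voter in each cluster. Let voters rank by distance, with positions chosen to avoid ties. This election is single-peaked and single-crossing. Each voter is at least a $p$-fraction of the electorate, so stability requires electing her first $t$ candidates. These sets are disjoint and have more than $k$ members in total. ∎

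## Appendix C: Proofs for Section 5

### Proof of Corollary 3

Consider disjoint groups with shares $s_i>0$. Since $\lceil(k-b+1)s_i\rceil-1<(k-b+1)s_i$, these integers sum to at most $k-b$. At most one of the groups receives the bonus. Hence $g_b$ is feasible, and Theorems 3 and 4 apply. ∎
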